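# Safe Byzantine-resilient convex learning at near-optimal rates

Claude

*Autonomous unpublished manuscript*

***Abstract*— A master machine must solve a stochastic convex program whose objective and constraints are both unknown. It sees only noisy first-order reports from $m$ workers, of which a fraction $\alpha<1/2$ is Byzantine, and every model that it broadcasts must be feasible. We assume bounded noise, a 2-smooth dual norm, known regularity constants, and a known strictly feasible starting point. We give a primal-dual method that, with high probability, never broadcasts an infeasible model. For smooth problems, every model broadcast after $\tilde O(\varepsilon^{-1/2}+(1/m+\alpha^2)\varepsilon^{-2})$ rounds is either $\varepsilon$-optimal or at least as good as every model that satisfies the constraints with slack $\varepsilon$. This count involves no Lagrange multiplier and is logarithmic in the initial slack. For nonsmooth Lipschitz problems, $\tilde O(\varepsilon^{-2})$ rounds suffice. An instance-wise lower bound shows that the statistical part of the slack is necessary, up to logarithms and a constant of the norm, even when only the final answer has to be feasible. Already for one honest worker, our result improves the best safe sample complexities known to us for smooth convex problems, $\tilde O(\varepsilon^{-6})$ in general and $\tilde O(\varepsilon^{-4})$ for one constraint, to $\tilde O(\varepsilon^{-2})$.**

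## I. Introduction

We study the convex program

$$
\begin{aligned}
\underset{w\in\mathcal W}{\text{minimize}}\quad & F(w):=\mathbb E_\xi[f(w;\xi)]\\
\text{subject to}\quad & g_j(w):=\mathbb E_\xi[g_j(w;\xi)]\le 0,\quad j=1,\dots,k,
\end{aligned}\tag{1}
$$

where the law of $\xi$ is unknown. In each round, a master broadcasts a model to $m$ workers. They try it on fresh data and report sampled gradients and constraint values. Up to $\alpha m$ workers are Byzantine and may report anything.

Ding, Wei, Yu, and Jovanović [1] treated the case in which the master knows the constraints exactly. For smooth problems, they bounded the optimality gap and the constraint violation of an averaged output by $\tilde O(1/T+1/\sqrt{mT}+\alpha/\sqrt T)$. The models broadcast during learning may be infeasible.

In control and in federated learning, a broadcast model is often put to use, and the constraints limit the harm that it does. The master learns about that harm from the same workers that it cannot trust. We call a run *safe* if every broadcast model is feasible, and we ask how much safety costs.

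*Our contribution:* Let $G:=\max_j g_j$, let $F^\star$ be the optimal value of (1), and define

$$
v(\varepsilon):=\min\{F(w): w\in\mathcal W,\ G(w)\le-\varepsilon\},\tag{2}
$$

with $v(\varepsilon)=\infty$ if the set is empty. Our assumptions are convexity, bounded first-order noise, a 2-smooth dual norm, and a known strictly feasible start. Under them, safety costs only logarithmic factors.

1. With high probability, our algorithm is safe. After a number of rounds of the same order as for unconstrained learning, every broadcast model satisfies $F(w)\le\max\{v(\varepsilon),F^\star+\varepsilon\}$ (Theorem 6). For smooth problems, the gap at round $T$ is $\tilde O(1/T^2+1/\sqrt{mT}+\alpha/\sqrt T)$. The algorithm needs no horizon, target accuracy, or bound on the multipliers.
2. For smooth problems, any feasible start suffices. A variant that gives up the speedup in $m$ remains safe under a Byzantine majority, provided that more than $\alpha m$ workers are honest (Corollary 7).
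3. The benchmark $v(\varepsilon)$ is unavoidable on every instance with enough initial slack, even for algorithms that may query infeasible points (Theorem 8). For nonsmooth constraints, a logarithmic dependence on the initial slack is also unavoidable (Theorem 9).

Virtual queues normally control only a sum of constraint values over time. We broadcast a weighted average of the primal iterates, anchored at a safe point, and feed the queues with linearizations taken there. By convexity, each queue then bounds the constraint value of the *next* model before it is broadcast. A restart rule uses these certificates to find the scale of the multipliers without leaving the feasible set.

*Related work:* For safe learning with noisy first-order access to smooth convex constraints, the log-barrier method [4] uses $\tilde O(\varepsilon^{-6})$ samples. The primal-dual method [5] uses $\tilde O(\varepsilon^{-4})$ for a single constraint. Both papers also treat nonconvex problems and sub-Gaussian noise, which we do not. Other methods with feasible iterates assume linear constraints [6] or exact constraint feedback [7], [8]. The level-set method [9] keeps its outer iterates feasible, but not all of its queries.

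Work on long-term constraints bounds cumulative violation [10]–[12], and work on expectation constraints typically bounds the violation of the output [13], [14].

We use several existing ideas. The worker filter is adapted from [2], [3]. Querying at a running average appears in [15], [16], and our averaging is the accelerated version used in [17]. Accelerated steps with linearized constraints appear in [18], and constraint tightening in [10]. The mixture argument in Theorem 8 follows [19], [20]. Unlike [1], we need a feasible start, and each round solves a regularized bilinear saddle-point problem. We never project onto the nonlinear constraints.

*Paper outline:* Section II gives the model and the algorithm. Section III develops the basic estimates. Section IV proves the upper and lower bounds, and Section V concludes. The lemmas are proved in the Appendix.

*Notation:* We write $[n]=\{1,\dots,n\}$, $[x]_+=\max\{x,0\}$, and $\|\cdot\|_*$ for the dual norm. The notation $\tilde O$ hides logarithmic factors. Set

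$$
S_t:=\frac{t(t+1)}2,\qquad \Sigma_t[c_s]:=\sum_{s=1}^t s\,c_s+(t+1)c_t ,
$$

so that $\Sigma_t[1]=S_{t+1}$.

## II. Assumptions and algorithm

*Assumption 1 (Geometry and regularity):*

(i) The set $\mathcal W\subset\mathbb R^d$ is compact and convex. A continuously differentiable function that is 1-strongly convex for $\|\cdot\|$ has Bregman divergence $D\le R^2$ on $\mathcal W\times\mathcal W$. Hence $\mathcal W$ has diameter at most $\sqrt2R$.

(ii) For some $\kappa\ge1$ and all $x,y$,
$$\|x+y\|_*^2+\|x-y\|_*^2\le2\|x\|_*^2+2\kappa^2\|y\|_*^2 .$$

(iii) Each $h\in\{F,g_1,\dots,g_k\}$ is continuous and convex, with subgradients $\nabla h$ such that, for $u,w\in\mathcal W$,

$$
0\le h(u)-h(w)-\langle\nabla h(w),u-w\rangle\le\tfrac\beta2\|u-w\|^2+M\|u-w\|.\tag{3}
$$

Smooth problems have $M=0$. Nonsmooth $L$-Lipschitz problems have $\beta=0$ and $M=2L$. In Euclidean space, $\kappa=1$.

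*Assumption 2 (Starting point):* The master knows $w_0\in\mathcal W$ and $\gamma_0,\Delta_0>0$ such that $G(w_0)\le-\gamma_0$ and $F(w)-F^\star\le\Delta_0$ for every feasible $w$.

*Assumption 3 (Workers):* At a broadcast point, an honest worker reports estimates of $\nabla F$, $\nabla g_j$, and $g_j$. Given the past, the errors have mean zero and are independent across honest workers. Gradient errors have dual norm at most $V$, and value errors have magnitude at most $RV$. A fixed unknown set of at most $\alpha m$ workers, with $\alpha<1/2$, is Byzantine. Their reports may depend on the whole past and on the current honest reports.

The master knows the constants above and a confidence level $\delta\in(0,1)$. We write $w^\star$ for a solution of (1).

The dual variables lie in $\Lambda:=\{\lambda\in\mathbb R^k_+:\|\lambda\|_1\le1\}$. Let $p=1+1/\log(3k)$, and let $D'$ be the Bregman divergence of $\frac{e^2}{2(p-1)}\|\cdot\|_p^2$. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$, and $\|\cdot\|_1\le e\|\cdot\|_p$. Thus, on $\Lambda$,

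$$
\tfrac12\|\lambda-\lambda'\|_1^2\le D'(\lambda,\lambda')\le K^2:=8\log(3k).
$$

The algorithm runs in stages. Stage $r$ receives an anchor $\bar w$, a certified slack $\gamma$, a certified gap $\Delta$, and a tightening level $\tau$, with $2\gamma\le\tau\le\Delta$. For an integer $n$, define

$$
\begin{gathered}
\iota=\log\frac{40kmnr^2}{\delta},\qquad \rho=9\kappa RV\sqrt\iota,\qquad \sigma=12\Big(\alpha+\frac1{\sqrt m}\Big)\rho,\\
\nu=MR+K\sigma,\qquad Z=\frac{\tau S_{n+1}}{32},\qquad \eta=\frac Z{192}.
\end{gathered}\tag{4}
$$

The stage length $n$ is the least positive integer such that

$$
4\beta R^2+\nu n^{3/2}\le\eta.\tag{5}
$$

Set $B=Z/\gamma$, $A_t=B+S_t$, and $\mu=\gamma/(4\Delta)\le1$. Within the stage we work with

$$
h_0:=\mu(F-F^\star),\qquad h_j:=g_j+\tau\quad(j\in[k]),
$$

all of which satisfy (3).

Let $\ell_{t,j}(w)=h_j(w_t)+\langle\nabla h_j(w_t),w-w_t\rangle$ be the linearization at the broadcast point $w_t$. Let $\ell^i_{t,j}$ be its estimate from worker $i$. For $j=0$, the analysis gives every worker the exact constant term $h_0(w_t)$. This constant affects none of the master's decisions, so the master need not know it. Write

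$$
L_t(w,\lambda)=\ell_{t,0}(w)+\sum_{j=1}^k\lambda_j\ell_{t,j}(w).
$$

Define $L_t^i$ and $\hat L_t$ in the same way from $\ell^i_{t,j}$ and from the aggregates $\hat\ell_{t,j}$ below.

We measure affine functions, including constants, in the norm

$$
\|\ell\|_{\rm a}:=\big(\ell(w_0)^2+R^2\|\nabla\ell\|_*^2\big)^{1/2}.
$$

Note that $|\ell(w)|\le2\|\ell\|_{\rm a}$ on $\mathcal W$. The filter keeps $2k+3$ statistics for each worker $i$, where $0\le j\le k$:

$$
\ell^i_{t,j},\qquad \sum_{s\le t}s\,\ell^i_{s,j}(z_{s-1}),\qquad \sum_{s\le t}s\,L^i_s(\cdot,\lambda_{s-1}).\tag{6}
$$

The first type has threshold $\theta=\rho$, and the other two have $\theta=\rho n^{3/2}$. A worker *passes* round $t$ if each of its statistics is within $2\theta$ of the corresponding statistic of more than $m/2$ of the $m$ workers.

---

**Algorithm 1** One stage

*Initialization:* $w_1=x_0=z_0=\bar w$, $\lambda_0=0$, $\Omega_0=[m]$.

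For $t=1,\dots,n$:

1. Broadcast $w_t$ and collect the reports.
2. Let $\Omega_t$ consist of the members of $\Omega_{t-1}$ that pass, and halt if there are none. Let $\hat\ell_{t,j}$ be the average of $\ell^i_{t,j}$ over $i\in\Omega_t$.
3. Let $(z_t,\lambda_t)$ be the saddle point of
$$\min_{z\in\mathcal W}\max_{\lambda\in\Lambda}\ t\hat L_t(z,\lambda)+\frac{\eta}{R^2}D(z,z_{t-1})-\frac{\eta}{K^2}D'(\lambda,\lambda_{t-1}).$$
4. Set
$$x_t=\frac{A_{t-1}x_{t-1}+tz_t}{A_t},\qquad w_{t+1}=\frac{A_tx_t+(t+1)z_t}{A_{t+1}}.$$
5. With $a_s=\|z_s-z_{s-1}\|/R$ and $P_t=\sum_{s\le t}(\beta R^2a_s^2+\nu s a_s)$, update the virtual queues
$$q_{t,j}=\Sigma_t[\hat\ell_{s,j}(z_s)]+P_t+5\eta.\tag{7}$$
6. If $q_{t,j}>Z$ for some $j\in[k]$, return *failure*.

*Output:* Let $Y_t:=\Sigma_t[\|\lambda_s\|_1]$. If $\tau Y_n>Z$, return *failure*. Otherwise return *success* and $w_{n+1}$.

---

**Algorithm 2** Safe Byzantine primal-dual method

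*Initialization:* $\bar w=w_0$, $\Delta=\tau=\Delta_0$, $\gamma=\min\{\gamma_0,\tau/2\}$.

For $r=1,2,\dots$, run Algorithm 1 and then update as follows.

1. After failure, halve $\tau$.
2. After success, set $\bar w\leftarrow w_{n+1}$. If $\gamma<\tau/2$, double $\gamma$. Otherwise halve $\Delta$.
3. Set $\tau\leftarrow\min\{\tau,\Delta\}$, and then $\gamma\leftarrow\min\{\gamma,\tau/2\}$.

---

A failed stage does not violate the constraints. It reveals that the current tightening costs too much in the objective.

## III. Preliminaries and basic analysis

Let $e_{t,j}=\hat\ell_{t,j}-\ell_{t,j}$ and $N_t=\hat L_t-L_t$.

*Lemma 1 (Aggregation error):* Let Assumptions 1 and 3 hold. With probability at least $1-\delta$, in every round $t$ of every stage, $\Omega_t$ contains all honest workers and, for $0\le j\le k$,

$$
\|e_{t,j}\|_{\rm a}\le\sigma,\qquad
\Big|\sum_{s\le t}s\,e_{s,j}(z_{s-1})\Big|\le\sigma n^{3/2},\qquad
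\Big\|\sum_{s\le t}s\,N_s(\cdot,\lambda_{s-1})\Big\|_{\rm a}\le\sigma n^{3/2}.\tag{8}
$$

*Proof:* See Appendix A. ∎

The rest of the convergence analysis is deterministic given (8). We use the following standard fact for both $D$ and $D'$.

*Lemma 2 (Three-point inequality):* [1, Lemma 3] If $\psi$ is convex, $c>0$, and $x^+$ minimizes $\psi(x)+cD(x,y)$ over a convex set, then every $u$ in that set satisfies

$$\psi(x^+)+cD(x^+,y)\le\psi(u)+cD(u,y)-cD(u,x^+).$$

The next lemma shows that the queues certify a point that has not yet been queried. For the analysis, we also define $q_{t,0}$ by (7).

*Lemma 3 (Queues are certificates):* Let Assumption 1 and (8) hold. In every round $t$ of a stage, for $0\le j\le k$,

$$
A_{t+1}h_j(w_{t+1})\le Bh_j(\bar w)+q_{t,j}.\tag{9}
$$

*Proof:* See Appendix B. ∎

*Lemma 4 (Queue bound):* Let Assumption 1 and (8) hold. In every round $t$ of a stage, for all $u\in\mathcal W$ and $\lambda\in\Lambda$,

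$$
q_{t,0}+\sum_{j=1}^k\lambda_jq_{t,j}\le S_{t+1}h_0(u)+(G(u)+\tau)Y_t+Z/8.\tag{10}
$$

*Proof:* See Appendix C. ∎

## IV. Main results

We first record what one stage achieves. Its safety does not require the tightened problem to be feasible.

*Lemma 5 (One stage):* Let Assumption 1 and (8) hold. Suppose that $G(\bar w)\le-\gamma$, $F(\bar w)-F^\star\le\Delta$, and $2\gamma\le\tau\le\Delta$.

(i) Every broadcast point is feasible. After success, $G(w_{n+1})\le-\min\{2\gamma,\tau/2\}$.

(ii) If $\gamma=\tau/2$, every broadcast point has optimality gap at most $8\Delta$, and after success $F(w_{n+1})-F^\star\le\Delta/2$.

(iii) If $v(2\tau)\le F^\star+\Delta/32$, the stage succeeds.

*Proof:* See Appendix D. ∎

***Theorem 6 (Safety and convergence):*** Let Assumptions 1–3 hold. With probability at least $1-\delta$, Algorithm 2 has both of the following properties.

(i) Every point that it ever broadcasts is feasible.

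(ii) For every $\varepsilon\in(0,\Delta_0]$, every point $w$ broadcast after the first $T(\varepsilon)$ rounds satisfies

$$
F(w)\le\max\{v(\varepsilon),\,F^\star+\varepsilon\}.
$$

Here, with $J=\log\big(2\Delta_0/\min\{\varepsilon,\gamma_0\}\big)$,

$$
T(\varepsilon)=O(J)\left[1+\sqrt{\frac{\beta R^2}{\varepsilon}}+\frac{M^2R^2}{\varepsilon^2}+\tilde O\!\left(\Big(\frac1m+\alpha^2\Big)\frac{\kappa^2R^2V^2}{\varepsilon^2}\right)\right].\tag{11}
$$

The constants are absolute, and $\tilde O$ hides logarithms of $k$, $m$, $1/\delta$, $J$, and $\kappa RV/\varepsilon$.

*Proof:* Work on the event of Lemma 1. Put $\Gamma(x)=v(x)-F^\star$ for $x\ge0$. This extended-valued function is convex and nondecreasing, and $\Gamma(0)=0$. Hence $c\,\Gamma(x)\le\Gamma(cx)$ for $c\ge1$.

Once $\gamma=\tau/2$, the updates preserve this equality. Until then, $\Delta=\Delta_0$. We claim that every stage starts with

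$$
G(\bar w)\le-\gamma,\qquad F(\bar w)-F^\star\le\Delta,\qquad \Delta\le\max\{\tau,\,32\,\Gamma(4\tau)\}.\tag{12}
$$

All three inequalities hold initially.

Suppose that a stage fails. The anchor and $\Delta$ are unchanged, and $\gamma$ does not increase. Lemma 5(iii) gives $\Delta<32\Gamma(2\tau)$, which is the third inequality once $\tau$ has been halved.

Suppose that a stage succeeds. Lemma 5(i) gives the first inequality. The second follows from Lemma 5(ii) if $\gamma=\tau/2$, and from feasibility and $\Delta=\Delta_0$ otherwise. For the third, either $\tau$ is unchanged and $\Delta$ has not increased, or the new values satisfy $\tau=\Delta$. This proves (12), and part (i) follows from Lemma 5(i).

Every broadcast point has gap at most $8\Delta$, by Lemma 5(ii) or because $\Delta=\Delta_0$. By (12),

$$
8\Delta\le\max\{8\tau,\,256\,\Gamma(4\tau)\}\le\max\{8\tau,\,\Gamma(1024\tau)\}.
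$$

The conclusion of (ii) therefore holds in every stage with $\tau\le\varepsilon/1024$.

Since $\tau$ never increases, the other stages form an initial segment. Each of them halves $\tau$, halves $\Delta\ge\tau$, or doubles $\gamma$. The first two events each occur at most $1+\log_2(1024\Delta_0/\varepsilon)$ times. Doubling occurs only before $\gamma$ first equals $\tau/2$, hence at most $[\log_2(\Delta_0/\gamma_0)]_+$ times. Thus there are $O(J)$ such stages.

Finally, $\eta\ge\tau n^2/12288$. So (5) holds once $n$ exceeds absolute multiples of $\sqrt{\beta R^2/\tau}$, $M^2R^2/\tau^2$, and $K^2\sigma^2/\tau^2$. The last requirement has the form $n\ge X\log(cn)$ with $c=40kmr^2/\delta$, and it holds for all $n\ge2X\log(2cX)$. Substituting $\tau>\varepsilon/1024$ and $r=O(J)$ gives (11). ∎

*Remark 1:* Let $\bar\gamma=-\min_{\mathcal W}G$ be the largest available slack, which the algorithm does not know. Mixing $w^\star$ with a minimizer of $G$ gives $\Gamma(\varepsilon)\le\varepsilon\Delta_0/\bar\gamma$ for $\varepsilon\le\bar\gamma$. The gap after $T(\varepsilon)$ rounds is therefore at most $\varepsilon\max\{1,\Delta_0/\bar\gamma\}$. For $M=0$ and fixed problem constants, the model broadcast in round $T$ is feasible and has gap

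$$
\tilde O\left(\frac1{T^2}+\frac1{\sqrt{mT}}+\frac{\alpha}{\sqrt T}\right).
$$

For $m=1$ and $\alpha=0$, the sample complexity is $\tilde O(\varepsilon^{-2})$, with or without smoothness.

*Corollary 7 (Weaker assumptions):*

(i) Suppose that $M=0$, and replace $G(w_0)\le-\gamma_0$ by $G(w_0)\le0$. With an added initial phase, Theorem 6 holds with probability $1-2\delta$ and with $\gamma_0$ replaced in $J$ by $\varepsilon^2/(\varepsilon+\beta R^2)$.

(ii) Run Algorithm 2 with $\sigma=20\rho$, and halt permanently if $|\Omega_t|<(1-\alpha)m$. Whenever more than $\alpha m$ workers are honest, the run is safe with probability at least $1-\delta$. If at most $\alpha m$ workers are Byzantine, Theorem 6 holds with $1/m+\alpha^2$ replaced by $1$.

*Proof:* See Appendix E. ∎

The next result applies to each problem separately, and it permits infeasible queries.

***Theorem 8 (The slack is necessary):*** Let $V>0$, $\delta\le1/4$, and

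$$
\varepsilon_T=\frac{RV}{4\pi\sqrt T}\max\Big\{\alpha,\frac1{\sqrt m}\Big\}.
$$

Let $(F,g)$ satisfy Assumptions 1 and 2 with $G(w_0)\le-\gamma_0-\varepsilon_T$, so that $(F,g+\varepsilon_T)$ satisfies them with the same constants. There is a noise law obeying Assumption 3 with the following property.

Suppose that an algorithm's output $\hat w$ after $T$ rounds on $(F,g+\varepsilon_T)$ is feasible with probability at least $1-\delta$ under every attack. Then on $(F,g)$, under some attack, $F(\hat w)\ge v(\varepsilon_T)$ with probability at least $1/2$.

*Proof:* Let $U=RV$. Honest workers report exact gradients. In each round, each of them adds one fresh noise value to all $k$ constraint values. The noise has density

$$\varphi(x)=U^{-1}\cos^2\!\big(\pi x/(2U)\big),\qquad |x|\le U.$$

We have $\|(\sqrt\varphi)'\|_2=\pi/(2U)$, so $\|\sqrt\varphi-\sqrt\varphi(\cdot-\varepsilon_T)\|_2\le\pi\varepsilon_T/(2U)$. This Hellinger distance bounds total variation, and its square is subadditive over products. Hence the laws of $N$ unshifted and $N$ shifted samples are within total variation

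$$
\pi\varepsilon_T\sqrt N/(2U).\tag{13}
$$

In both problems, a reported value is $g_j(w)$ plus an offset. The problems differ only in whether the honest offsets are shifted by $\varepsilon_T$. Let $E$ be the event $G(\hat w)\le-\varepsilon_T$. It implies $F(\hat w)\ge v(\varepsilon_T)$, and it has probability at least $1-\delta$ in the shifted problem.

If $\alpha\le1/\sqrt m$, use no Byzantine workers. With $N=mT$, (13) equals $1/8$. Thus $E$ has probability at least $7/8-\delta$ in the original problem.

Otherwise, let $P$ and $Q$ be the two laws of one honest worker's $T$ offsets. Their total variation distance $\omega$ is at most $\alpha/8$. With $a=\omega/(1+\omega)$, there are laws $P'$ and $Q'$ such that

$$
\frac{\max\{P,Q\}}{1+\omega}=(1-a)P+aP'=(1-a)Q+aQ'.
$$

Make each worker Byzantine independently with probability $a$. Let it draw its offsets from $P'$ in the original problem and from $Q'$ in the shifted one. The two transcripts then have the same law.

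By Markov's inequality, more than $\alpha m$ workers are chosen with probability at most $1/8$. So $E$ has probability at least $7/8-\delta$ in both problems. In the original problem, $E$ occurs together with an admissible Byzantine set with probability at least $3/4-\delta\ge1/2$. Conditioning on the best such set completes the proof. ∎

*Remark 2:* Theorem 8 matches the statistical term of (11) up to $\kappa$ and logarithms. The three $\varepsilon$-dependent terms of (11) are also needed in the worst case for reaching $F^\star+\varepsilon$ in high-dimensional Euclidean space without constraints [2], [21].

***Theorem 9 (Initial slack):*** Let $0<\gamma_0<1$. There is a finite family of noiseless problems in the Euclidean plane, with $k=m=1$, $\beta=0$, $M=3$, $\Delta_0=4$, initial slack $\gamma_0$, and $\bar\gamma\ge1$, with the following property. An algorithm that is safe with probability at least $7/8$ on each of them needs, on one of them, at least $\frac12\lfloor\log_5(1/\gamma_0)\rfloor$ rounds to broadcast a 1-optimal point with probability $1/2$.

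*Proof:* Take $\mathcal W=[-2,2]^2$, $w_0=0$, and $F(y)=-y_1$. Let $N=\lfloor\log_5(1/\gamma_0)\rfloor$ and $\theta_i=5^i\gamma_0$ for $0\le i<N$. The base constraint is $g(y)=-\gamma_0-y_1$. The alternatives are

$$
g^{i,\pm}(y)=\max\{g(y),\,-\gamma_0-\theta_i+y_1\pm y_2\}.
$$

They are at most $-1$ at $(1,\mp2)$.

Put $\chi(y)=2y_1+|y_2|$. If $\chi(y)<\theta_i$, both $g^{i,\pm}$ agree with $g$ near $y$. If $\chi(y)>4\theta_i$, then $y_1+|y_2|>2\theta_i\ge\gamma_0+\theta_i$, so $y$ violates one of them.

Consider a run on the base problem that broadcasts a 1-optimal point within $T$ rounds. That point has $\chi\ge2$. The intervals $[\theta_i,4\theta_i]$ are disjoint and lie below $2$, so the first $T$ values of $\chi$ miss at least $N-T$ of them.

For each missed interval, the first query with $\chi\ge\theta_i$ has $\chi>4\theta_i$. With the same internal randomness, the algorithm makes this query on both problems $g^{i,\pm}$, and it is unsafe on one of them. Summing the probabilities of unsafe runs over the $2N$ alternatives gives $2N/8\ge(N-T)/2$. Hence $T\ge N/2$. ∎

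## V. Conclusion

Under Assumptions 1–3, a master can keep every broadcast model feasible while learning convex constraints from partly Byzantine workers. The number of rounds is that of unconstrained learning up to logarithms, and the loss in the objective is set by the slack that noise and corruption force on a feasible answer. The method needs constraint gradients and known regularity constants. We have not determined the optimal logarithmic factors or the optimal dependence on $\kappa$.

## Appendix

### A. Proof of Lemma 1

We use Pinelis's inequality [22, Theorem 3.5]. Suppose that a norm satisfies the inequality in Assumption 1(ii), and that a martingale starts at zero and has increments of norm at most $c_1,\dots,c_N$. Then its norm exceeds $\kappa(2\iota\sum_i c_i^2)^{1/2}$ with probability at most $2e^{-\iota}$. Since $\kappa\ge1$, the norm $\|\cdot\|_{\rm a}$ qualifies.

Condition on the history before stage $r$. The *deviation* of a statistic in (6) is its difference from the same expression formed with the true linearizations. For an honest worker, $|\ell^i_{t,j}-\ell_{t,j}|\le(1+\sqrt2)RV$ on $\mathcal W$, so $\|\ell^i_{t,j}-\ell_{t,j}\|_{\rm a}\le3RV$.

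The variables $w_s$, $z_{s-1}$, and $\lambda_{s-1}$ are determined before round $s$. Thus honest cumulative deviations are martingales with increments of norm at most $6RVs$. We set the increments to zero after the stage ends. Sums over the honest workers are also martingales when their reports are revealed one at a time.

It follows that each honest deviation is at most its threshold $\theta$, and each sum of honest deviations is at most $\sqrt m\,\theta$, except with probability $2e^{-\iota}$ per bound. There are at most $n(2k+3)(m+1)\le10kmn$ bounds. Their total failure probability is at most $\delta/(2r^2)$, and these sum over $r$ to less than $\delta$.

Assume that all the bounds hold. The honest workers form a majority, so they all pass. A worker that passes is within $2\theta$ of an honest worker, so its deviation is at most $3\theta$. Since $|\Omega_t|>m/2$,

$$
\|e_{t,j}\|_{\rm a}\le\frac2m(\sqrt m+3\alpha m)\rho\le\sigma .
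$$

Now fix a cumulative statistic. Let $X_s$ be the sum over $\Omega_s$ of its round-$s$ deviation increments. A Byzantine worker contributes during an initial segment of rounds and passes the last of them. Hence every partial sum of the $X_s$ has norm at most $(\sqrt m+3\alpha m)\theta$. The weights $1/|\Omega_s|$ are nondecreasing and at most $2/m$. Summation by parts gives

$$
\Big\|\sum_{s\le t}\frac{X_s}{|\Omega_s|}\Big\|_{\rm a}\le\frac4m(\sqrt m+3\alpha m)\rho n^{3/2}\le\sigma n^{3/2}.
$$

This proves the other two bounds in (8).

### B. Proof of Lemma 3

Fix $j$ and omit it from the notation. We have $x_s-w_s=(s/A_s)(z_s-z_{s-1})$ and $A_s\ge s^2/2$. By (3), and because $\ell_s$ is affine with $\ell_s\le h$,

$$
\begin{aligned}
A_sh(x_s)&\le A_s\ell_s(x_s)+\beta R^2a_s^2+MRsa_s\\
&\le A_{s-1}h(x_{s-1})+s\ell_s(z_s)+\beta R^2a_s^2+MRsa_s.
\end{aligned}\tag{14}
$$

Next,

$$
A_{t+1}(w_{t+1}-w_t)=t(z_t-z_{t-1})+(t+1)(z_t-w_t),
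$$

which has norm at most $\sqrt2R(2t+1)$. Applying (3) at $w_t$ gives

$$
\begin{aligned}
A_{t+1}h(w_{t+1})&\le A_{t+1}\ell_t(w_{t+1})+8\beta R^2+5MRt\\
&\le A_th(x_t)+(t+1)\ell_t(z_t)+8\beta R^2+5MRt.
\end{aligned}
$$

Sum (14) over $s\le t$ and substitute, using $A_0=B$ and $x_0=\bar w$:

$$
A_{t+1}h(w_{t+1})\le Bh(\bar w)+\Sigma_t[\ell_s(z_s)]+\sum_{s\le t}(\beta R^2a_s^2+MRsa_s)+8\beta R^2+5MRt .
$$

By (8), $|e_s(z_s)-e_s(z_{s-1})|\le\sigma a_s$ and $|e_t(z_t)|\le2\sigma$. Together with the second bound in (8), this gives

$$
\big|\Sigma_t[e_s(z_s)]\big|\le5\sigma n^{3/2}+\sigma\sum_{s\le t}sa_s .
$$

Replace $\ell_s$ by $\hat\ell_s-e_s$. Since $MR+\sigma\le\nu$, the terms involving $a_s$ total at most $P_t$. By (5), the remaining error terms satisfy $8\beta R^2+5MRt+5\sigma n^{3/2}\le5\eta$. This proves (9).

### C. Proof of Lemma 4

Let $b_s=\|\lambda_s-\lambda_{s-1}\|_1/K$ and

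$$H_s=D(u,z_s)/R^2+D'(\lambda,\lambda_s)/K^2\in[0,2].$$

Apply Lemma 2 to each side of the saddle point and add the results:

$$
s\big[\hat L_s(z_s,\lambda)-\hat L_s(u,\lambda_s)\big]\le\eta(H_{s-1}-H_s)-\frac\eta2(a_s^2+b_s^2).\tag{15}
$$

Sum (15) over $s\le t$. Its instance $s=t$ also bounds the extra term in $\Sigma_t$ by $4\eta$. Hence

$$
\Sigma_t[\hat L_s(z_s,\lambda)]\le\Sigma_t[\hat L_s(u,\lambda_s)]+6\eta-\frac\eta2\sum_{s\le t}(a_s^2+b_s^2).\tag{16}
$$

Convexity gives

$$
\Sigma_t[L_s(u,\lambda_s)]\le S_{t+1}h_0(u)+(G(u)+\tau)Y_t.\tag{17}
$$

By (8), $|N_s(u,\lambda_s)-N_s(u,\lambda_{s-1})|\le2K\sigma b_s$ and $|N_t(u,\lambda_t)|\le4\sigma$. Using the third bound in (8) and $K>5/2$,

$$
\Sigma_t[N_s(u,\lambda_s)]\le10\sigma n^{3/2}+2\nu\sum_{s\le t}sb_s\le4\eta+2\nu\sum_{s\le t}sb_s.\tag{18}
$$

The left side of (10) is at most $\Sigma_t[\hat L_s(z_s,\lambda)]+2P_t+10\eta$. By (16)–(18), this exceeds the right side of (17) by at most

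$$
20\eta+\sum_{s\le t}\Big[2\beta R^2a_s^2+2\nu n(a_s+b_s)-\frac\eta2(a_s^2+b_s^2)\Big].
$$

By (5), each bracket is at most

$$2\nu n(a_s+b_s)-\tfrac12\nu n^{3/2}(a_s^2+b_s^2)\le4\nu\sqrt n .$$

The total excess is at most $24\eta=Z/8$.

### D. Proof of Lemma 5

*(i)* Since $B\gamma=Z$, (9) gives, for $j\in[k]$,

$$
A_{t+1}g_j(w_{t+1})\le q_{t,j}-Z-\tau S_{t+1}.\tag{19}
$$

The point $w_1=\bar w$ is feasible. A later point $w_{t+1}$ is broadcast only if every $q_{t,j}\le Z$, so it is feasible too. After success, (19) with $t=n$ gives slack at least

$$
\frac{\tau S_{n+1}}{A_{n+1}}=\frac{\tau}{1+\tau/(32\gamma)}\ge\min\{\tau/2,\,16\gamma\}.
$$

*(ii)* We have $Bh_0(\bar w)\le B\mu\Delta=Z/4$. Combining (9) for $j=0$ with (10) gives, for any admissible $\gamma$,

$$
A_{t+1}h_0(w_{t+1})+\sum_{j=1}^k\lambda_jq_{t,j}\le S_{t+1}h_0(u)+(G(u)+\tau)Y_t+\frac{3Z}8.\tag{20}
$$

Now let $\gamma=\tau/2$, so that $\mu=\tau/(8\Delta)$. Take $u=w^\star$ and $\lambda=0$. Since $Y_t\le S_{t+1}$ and $Z\le\tau B$, we get $h_0(w_{t+1})\le\tau$, which is a gap of at most $8\Delta$. The point $w_1$ has gap at most $\Delta$.

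After success, $\tau Y_n\le Z$. Hence $h_0(w_{n+1})\le2Z/S_{n+1}=\tau/16$, which is a gap of at most $\Delta/2$.

*(iii)* For $w\in\mathcal W$ and $c=[G(w)]_+$, the point $(\gamma w+c\bar w)/(\gamma+c)$ is feasible. Convexity gives $0\le\gamma h_0(w)+c\,h_0(\bar w)$. Since $h_0(\bar w)\le\gamma/4$,

$$
h_0(w)\ge-\tfrac14[G(w)]_+.\tag{21}
$$

Let $\bar q=[\max_{j\in[k]}q_{t,j}]_+$. By (19) and (21), $A_{t+1}h_0(w_{t+1})\ge-\bar q/4$.

Let $u$ attain $v(2\tau)$. Then $G(u)+\tau\le-\tau$ and $h_0(u)\le\gamma/128\le\tau/256$, so $S_{t+1}h_0(u)\le Z/8$. Maximizing (20) over $\lambda\in\Lambda$ yields

$$
\tfrac34\bar q+\tau Y_t\le Z/2 .
$$

Thus $\bar q<Z$ and $\tau Y_t<Z$ in every round, and the stage succeeds.

### E. Proof of Corollary 7

*(i)* Let $\ell_j$ be the linearization of $g_j$ at $w_0$. For $r=1,2,\dots$, put $\tau=2^{-r}\Delta_0$, and take the least $n$ with $2\sigma/\sqrt n\le\tau$, where $\sigma$ is given by (4).

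Broadcast $w_0$ for $n$ rounds and average each worker's estimates of $\ell_j$. Apply the filter once to these averages, with threshold $\rho/\sqrt n$, and average over the workers that pass to obtain $\hat\ell_j$. By the concentration and union bounds of Appendix A, with probability $1-\delta$ and for all $r$, each honest deviation is at most $\rho/\sqrt n$ and their sum is at most $\rho\sqrt{m/n}$. As there, $\|\hat\ell_j-\ell_j\|_{\rm a}\le\sigma/\sqrt n$. Hence $|\hat\ell_j-\ell_j|\le\tau$ on $\mathcal W$.

Stop when some $z\in\mathcal W$ has $\max_j\hat\ell_j(z)\le-3\tau$. With $c=\tau/(\tau+\beta R^2)$, (3) gives

$$
g_j(w_0+c(z-w_0))\le-2c\tau+\beta R^2c^2\le-c\tau .
$$

Start Algorithm 2 from this point with slack $c\tau$. The initial phase broadcasts only $w_0$, so it is safe.

If $v(\varepsilon)=\infty$, part (ii) of Theorem 6 is vacuous. Otherwise some $u$ has $\ell_j(u)\le-\varepsilon$ for all $j$. The phase then stops no later than the first $\tau\le\varepsilon/4$, so it stops with $\tau>\varepsilon/8$. Its length is within (11), and $c\tau\ge\varepsilon^2/(64(\varepsilon+\beta R^2))$.

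*(ii)* The bounds on individual honest deviations in Appendix A do not depend on the number of Byzantine workers. Suppose that the algorithm has not halted in round $t$. Then $|\Omega_t|\ge(1-\alpha)m>m/2$, so $\Omega_t$ contains an honest worker $i_0$. This worker belongs to every earlier $\Omega_s$ of the stage.

For each statistic, any $i\in\Omega_s$ and $i_0$ are both within $2\theta$ of some common worker, because two majorities intersect. Thus $i$ has deviation at most $5\theta$. Averaging and summation by parts, as in Appendix A, give (8) with $\sigma=20\rho$.

The proof of Theorem 6 therefore applies until the algorithm halts. If at most $\alpha m$ workers are Byzantine, all honest workers pass and it never halts.
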